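# Super-Exponential Regret from Noise Alone for Scale-Invariant UCT and AlphaZero

Claude

*Autonomous unpublished manuscript*

**Abstract.** Orseau and Munos [2024] prove super-exponential lower bounds for UCT, Polynomial UCT and AlphaZero on the $D$-chain, whose rewards mislead the search at every depth. We show that if these algorithms are made scale-invariant by min–max normalisation at each node, then i.i.d. evaluation noise, however small, has the same effect. With $K$ actions, AlphaZero reaches a uniformly random node of depth $D$ after $\exp_2(\exp_2(L\pm O(1)))$ trajectories, where $L\sim\mathrm{Binomial}(D,1-1/K)$. The time is doubly exponential for every fixed prior of full support, even one that always favours the optimal action. With two actions, Polynomial UCT obeys the same law and UCT takes a tower of $L\pm O(1)$ exponentials. Without normalisation, with a uniform prior and noise at most $1/D^2$, all three need only $O(K^D)$ trajectories.

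## 1 Introduction

The lower bounds of Coquelin and Munos [2007], as corrected by Orseau and Munos [2024], rely on a designed sequence of decoy rewards. The correction was needed because the algorithms are sensitive to the scale of these rewards. We show that a common way of removing this sensitivity makes the decoys unnecessary: each node settles on one of its statistically identical children and starves the others.

Section 2 describes the environment. Section 3 gives the full argument for Polynomial UCT, and Sections 4 and 5 carry it over to AlphaZero and UCT. The resulting bounds (14), (16) and (17) are two-sided. Section 6 shows that the normalisation is responsible.

## 2 The flat environment

Take an infinite tree with $K\ge2$ actions and no terminal state, as suggested in Remark 1 of Orseau and Munos [2024]. Each node $v$ has value $\sigma Z_v$, where $0<\sigma<1$ and the $Z_v$ are i.i.d. copies of a non-constant random variable $Z\in[0,1]$. These values model an uninformed value network or a random rollout.

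One node of depth $D$, the *goal*, has value 1 instead, as do its descendants. The actions leading to it are i.i.d. with an arbitrary law, and independent of the $Z_v$. This includes a uniformly random goal, and also the goal reached by always taking action 1.

A trajectory starts at the root and repeatedly moves to the child $i$ of largest index $B_i$, with ties broken by a fixed order of the actions. It stops at the first node that has never been visited, and its reward is the value of that node. Let trajectory $T$ be the first to reach the goal. The regret is then at least $(1-\sigma)(T-1)$.

At a given node, *time $t$* means that this node has been visited $t$ times. Its child $i$ then has $m_i=m_i(t)$ visits and mean reward $X_i$, and $\sum_i m_i=t-1$. The normalised algorithms replace $X_i$ with

$$\bar X_i=\frac{X_i-X_{\min}}{R},\qquad R=X_{\max}-X_{\min}.\tag{1}$$

The extremes are taken over the visited children, with or without the mean of the node itself. Our proofs cover both versions. We set $\bar X_i=0$ if $m_i=0$ or $R=0$.

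**Remark 1.** Normalisation over siblings is used in planning by Schulte and Keller [2014]. The version that includes the parent is the default for the MuZero policy of the `mctx` library, apart from a small floor on $R$. MuZero as published [Schrittwieser et al., 2020] normalises over the whole tree. Remark 4 discusses both differences.

The value of the goal is not read before trajectory $T$. To study $T$, we may therefore give the goal and its descendants ordinary values $\sigma Z_v$ and let the search run forever. Since (1) is invariant under increasing affine maps, $\sigma$ then plays no role. In Sections 3–5 we rescale the values to have mean 0, variance 1 and absolute value at most some $b\ge1$. Constants may depend on $K$, on the two laws above and on the parameters of the algorithm, but never on $D$ or $\sigma$.

The sequence of rewards passing through a node is a function of the values in its subtree. This sequence is i.i.d., because each trajectory reads a new value at a place determined by the earlier ones. The sequences of siblings are independent. We write $S_i(m)$ for the sum of the first $m$ rewards of child $i$.

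Let $v_0$ be the goal and $v_h$ its ancestor at height $h$. Let $M_h$ be the number of visits of $v_h$ after trajectory $T$, so that

$$M_0=1,\qquad M_h>M_{h-1},\qquad T=M_D .$$

Since $M_h$ depends only on the subtree of $v_h$, we can put all depths $D$ on one probability space. Take i.i.d. blocks indexed by $h\in\mathbb Z$, where block $h$ holds the value of $v_h$, the action from $v_h$ to $v_{h-1}$, and the values in the other $K-1$ subtrees of $v_h$. Almost sure statements as $D\to\infty$ refer to this space.

## 3 Polynomial UCT lower bound

Let $K=2$. The normalised form of the rule of Coquelin and Munos [2007] is

$$B_i=\bar X_i+\sqrt{\frac{\sqrt t}{m_i}},\tag{2}$$

with $B_i=\infty$ if $m_i=0$. Put $g(t)=\sqrt t$.

We first derive two properties, (3) and (5). The rest of the argument, up to (13), uses nothing else about the rule. We write it for any $K$, and for $g(t)=\sqrt t$ or $g(t)=\ln t$, so that the later sections can reuse it.

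**Two properties of the rule.** Let $j$ be a most visited child at time $t$, and let $s<t$ be the last time it was selected. Then $s\ge m_j(s)+1=m_j(t)\ge(t-1)/K$. For large $t$, its bonus at time $s$ was at most 1, so its index was at most 2. Every child therefore had a bonus of at most 2 at time $s$, which gives $m_i(t)\ge\sqrt s/4$. Hence there are constants $a>0$ and $t_0$ such that, whatever the rewards,

$$m_i(t)\ge a\,g(t)\qquad\text{for all } i \text{ and all } t\ge t_0.\tag{3}$$

In particular, every $M_h$ is finite.

For a large integer $n$, write $\ell=\ln n$ and define the event

$$H_n=\big\{\,|S_i(m)|\le\sqrt m\,\ln\max(m,n)\ \text{ for all } i \text{ and all } m\ge1\,\big\}.\tag{4}$$

By Hoeffding's inequality, $H_n$ fails with probability at most $2K\sum_m e^{-(\ln\max(m,n))^2/(2b^2)}=O(1/n)$.

The second property holds on $H_n$ for all large $n$. If child $i$ is selected at a time $t\le n$ with $m_i\ge8g(n)$, then

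$$X_i\ \ge\ X_j-\frac{\ell^3\sqrt{g(n)}}{m_i}\qquad\text{for every visited sibling } j.\tag{5}$$

To prove it, suppose that $\Delta=X_j-X_i>0$. The mean of the parent is within $2b/t$ of a weighted average of the means of its children, so $R\le\Delta+2b/t$. The bonus of $i$ is at most $1/2$, so $B_i\ge B_j$ gives $\Delta\le R/2$. Thus $\Delta\le2b/t\le2b/m_i$, which implies (5).

**Running means dip.** For each child, each integer $k\ge1$ and each $0<x\le1$, we claim that

$$\Pr\big[S(m)/m>-x/\sqrt k\ \text{ for all } m\ge k\big]\le10\,bx.\tag{6}$$

We use the classical exponential martingale of ruin theory. Put $y=x/\sqrt k$, $\gamma=4y$ and $\tilde S_m=S(m)+ym$. We may assume $\gamma b\le1$, since otherwise (6) is trivial. As $e^u\ge1+u+u^2/3$ on $[-1,1]$, a reward $\xi$ satisfies

$$\mathbb E\,e^{-\gamma(\xi+y)}\ge(1+\gamma^2/3)\,e^{-\gamma^2/4}\ge1 .$$

So $e^{-\gamma\tilde S_m}$ is a submartingale. Given $\tilde S_k>0$, stop it at the first $m>k$ with $\tilde S_m\le0$. The stopped process is bounded by $e^{\gamma b}$, and it tends to 0 almost surely on the event that it never stops. This event therefore has conditional probability at most $1-e^{-\gamma(\tilde S_k+b)}\le\gamma(\tilde S_k+b)$. Since $\mathbb E\max(\tilde S_k,0)\le\sqrt k/2+x\sqrt k$, the left side of (6) is at most $6x+4bx\le10bx$.

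For large $n$, we now set

$$k=\lceil g(n)\,\ell^{20}\rceil,\qquad k'=k\,\ell^8,\qquad \theta=\frac{\ell^{-3}}{\sqrt k},\qquad \eta=\frac{\ell^{-7}}{\sqrt k},\qquad \lambda=\ell^6\sqrt k.\tag{7}$$

The error term in (5) is at most $\eta$ when $m_i\ge k$. Also $k'\le n$ and $\theta=\ell/\sqrt{k'}$, so on $H_n$,

$$S_i(m)/m\ge-\theta\qquad\text{for all } i \text{ and all } m\ge k'.\tag{8}$$

Call a count $m\ge k$ an *$n$-dip* of child $i$ if $S_i(m)/m\le-4\theta$. By (6), every child has an $n$-dip, except with probability $O(\ell^{-3})$. On $H_n$, all $n$-dips are smaller than $k'$.

**Two children cannot both escape.** We show that

$$\Pr[\text{two children each have at least } k' \text{ visits at time } n]=O(\ell^{-3}).\tag{9}$$

Fix two children and denote their current means by $X$ and $X'$. Let $\tau$ be the first time at which both counts are at least $k$ and $\min(X,X')\le-4\theta$. Let $\tau'$ be the first time from $\tau$ on at which one of the two counts is at least $k'$.

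Suppose that $H_n$ holds, that both children have $n$-dips, and that both counts reach $k'$ by time $n$. The second child to reach count $k$ must still pass through its dip, so $\tau\le\tau'\le n$.

At time $\tau'$, exactly one of the two counts is at least $k'$. This follows from (8) if $\tau'=\tau$, and otherwise from the fact that counts change one at a time. By (8), that child has mean at least $-\theta$ from then on. The other child is selected again before time $n$, and its mean does not change until it is. By (5), this mean is at least $-\theta-\eta\ge-2\theta$.

So $\min(X,X')$ rises from at most $-4\theta$ at time $\tau$ to at least $-2\theta$ at time $\tau'$. The potential

$$U=\big(e^{-\lambda X}+e^{-\lambda X'}\big)^{-1/2}$$

lies between $e^{\lambda\min(X,X')/2}/\sqrt2$ and $e^{\lambda\min(X,X')/2}$. Since $\lambda\theta=\ell^3$, it follows that

$$U_{\tau'}\ge e^{\ell^3}\,U_\tau/\sqrt2.\tag{10}$$

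To see that this is unlikely, consider a step that selects one of the two children, say the one with mean $X$ and count $m$. Suppose that

$$k\le m<k',\qquad X\ge X'-\eta,\qquad |X|\le\ell/\sqrt m.\tag{11}$$

Write $U=\varphi(\lambda X)$ with $\varphi(z)=(e^{-z}+e^{-\lambda X'})^{-1/2}$. With $r=e^{-z}/(e^{-z}+e^{-\lambda X'})$, we have

$$\varphi'=r\varphi/2>0,\qquad \varphi''=-(1-3r/2)\,\varphi'.$$

The new reward $\xi$ changes $\lambda X$ by $\delta=\lambda(\xi-X)/(m+1)$, and $|\delta|\le2b\lambda/k\le2b\ell^{-4}$. Since $\lambda\eta=1/\ell$, for large $n$ we have $r\le5/9$ throughout the interval between $\lambda X$ and $\lambda X+\delta$. Since $|\varphi''|\le\varphi'$, we also have $\varphi'\ge\frac35\varphi'(\lambda X)$ on this interval. Taylor's formula then bounds the change in $U$ by $\varphi'(\lambda X)(\delta-\delta^2/20)$. Conditionally on the past,

$$\mathbb E\Big[\delta-\frac{\delta^2}{20}\Big]\le\frac{\lambda}{(m+1)^2}\Big((m+1)|X|-\frac{\lambda}{20}\Big)\le0,$$

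because $(m+1)|X|\le2\ell\sqrt{k'}=2\lambda/\ell$. A step that selects a third child leaves $U$ unchanged.

Start $U$ at time $\tau$. Stop it at time $\min(\tau',n)$, or just before a selection of one of the two children that violates (11), whichever comes first. Selections are determined by the past, so this gives a nonnegative supermartingale. On $H_n$, no violation occurs before $\min(\tau',n)$, by (4) and (5). By Markov's inequality, the situation that led to (10) has probability at most $\sqrt2\,e^{-\ell^3}$. Summing over pairs, and adding the probabilities that $H_n$ fails or that a dip is missing, proves (9).

**Each node has a winner.** Let

$$G(t)=g(t)(\ln t)^{29}.$$

For large $n$ and $n/2\le t\le n$ we have $k'(n)\le G(t)$. Apply (9) to all $n=2^j$ with $j\ge J$. With probability $1-O(J^{-2})$, at every time $t\ge2^J$ all children but one have at most $G(t)$ visits. The remaining child has at least $t-1-KG(t)>G(t+1)$ visits, so it is the same child at all these times.

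Thus, almost surely, each node $v$ has a child whose share of the visits tends to 1. We call it the *winner* and its siblings *losers*. Let $N_v$ be the first time from which every loser satisfies $m_i(t)\le G(t)$ forever. We have shown that

$$\Pr[N_v>n]=O\big((\ln n)^{-2}\big).\tag{12}$$

**Every action can lose.** We show that a given child, say child 1, is a loser with positive probability. Fix a large power of two $n_0$, and consider the event that

- $H_{n_0}$ holds, and hence $H_n$ holds for all $n\ge n_0$;
- child 1 has an $n$-dip for every power of two $n\ge n_0$;
- $S_i(m)\ge0$ for all $i\ne1$ and all $m\le n_0$.

The children have independent rewards, so we can check that this event has positive probability one child at a time. The conditions on child 1 fail with probability $O((\ln n_0)^{-2})$.

For another child, require each of the first $n_0$ rewards to be positive when the current sum is at most $b$, and negative otherwise. This has positive probability and keeps the sum in $[0,2b]\subseteq[0,\ln n_0]$. Conditionally on these rewards, Hoeffding's inequality gives the bound in (4) for all $m>n_0$ with probability close to 1.

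On this event, we claim that $m_1(n)<k'(n)$ for every power of two $n\ge n_0$, so that child 1 is a loser. Otherwise, take the smallest $n$ for which this fails. Child 1 is then selected at some time $t<n$ while its count $m$ is an $n$-dip.

By (3), all its siblings have been visited by time $t$. By (5), their means are at most $-4\theta+\eta<-\theta$. Their counts are therefore above $n_0$ and, by (8), below $k'$. Hence $n_0<t\le2Kk'\le n/2$. The minimality of $n$, applied to the power of two in $[t,2t)$, gives $m\le G(t)$. Since $k'\le k^{1.4}\le m^{1.4}$, we get

$$t\le2K\,G(t)^{1.4}\le t^{0.7+o(1)},$$

which is impossible for large $n_0$.

**The recurrence.** Call a height $h\ge1$ *losing* if $v_{h-1}$ is a loser at $v_h$. Let $L$ be the number of losing heights up to $D$.

Whether $h$ is losing, and the value of $N_{v_h}$, are fixed functions of the blocks $h,h-1,\dots$, so they form a stationary ergodic sequence. By the ergodic theorem, $L/D\to q$ almost surely, where $q$ is the probability that a height is losing. We have just shown that $q>0$.

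The winners depend only on the values in the tree. So for a uniformly random goal, $L\sim\mathrm{Binomial}(D,1-1/K)$ exactly.

Like Orseau and Munos [2024], we start the recurrence with a doubling argument. Choose $n_1$ such that $G(t)\le t/2$ for all $t\ge n_1$, and such that the event "$h$ is losing and $N_{v_h}\le n_1$" has positive probability, say $2\varepsilon$. At each height $h\ge n_1$ where this event occurs, $M_{h-1}\le G(M_h)\le M_h/2$. The ergodic theorem gives $M_h\ge2^{\varepsilon h}$ for all large $h$.

By (12) and the Borel–Cantelli lemma, $N_{v_h}\le2^{\varepsilon h}\le M_h$ for all large $h$. Together with (3), this shows that almost surely, for all large $h$,

$$\begin{aligned}a\,g(M_h)\le M_{h-1}&\le G(M_h)&&\text{if $h$ is losing},\\ M_h-M_{h-1}&\le K\,G(M_h)&&\text{otherwise}.\end{aligned}$$

If $h'$ is large and no height in $(h',h]$ is losing, then $M_h-M_{h'}\le hKG(M_h)\le M_h/2$, since $h\le\varepsilon^{-1}\log_2M_h$. So a whole run of non-losing heights at most doubles the count. Writing $Y_j$ for the value of $M_h$ at the $j$th losing height, we obtain, for all large $j$ and $D$,

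$$\tfrac a2\,g(Y_{j+1})\le Y_j\le G(Y_{j+1}),\qquad Y_L\le T\le2Y_L.\tag{13}$$

Now return to $g(t)=\sqrt t$ and put $u_j=\log_2Y_j$. By (13),

$$\frac{u_j}{u_{j+1}}=\frac12+O\Big(\frac{\log u_{j+1}}{u_{j+1}}\Big).$$

Since $u_j\to\infty$, the sequence grows geometrically and the error terms are summable. Hence $u_j/2^j$ has a finite positive limit. With $\exp_2(x)=2^x$, we conclude that almost surely

$$\boxed{\,T=\exp_2\big(\exp_2(L\pm O(1))\big),\qquad L/D\to q>0.\,}\tag{14}$$

Here and in (16) and (17), $O(1)$ is bounded by a finite random variable that depends neither on $D$ nor on $\sigma$. We have not made it explicit. For a uniformly random goal, $(2\log_2\log_2T-D)/\sqrt D$ therefore converges in law to a standard Gaussian.

**Remark 2.** That a greedy bandit algorithm can abandon an arm after a dip in its mean is well known. Bayati et al. [2020] analyse this effect with ruin estimates. By contrast, UCB1 asymptotically splits its samples evenly between two identical arms [Kalvit and Zeevi, 2021]. The bound (12) shows that normalisation produces the greedy behaviour, even though every child is sampled infinitely often.

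## 4 AlphaZero lower bound

Now let $K\ge2$ be arbitrary. The normalised form of the rule of Silver et al. [2017] is

$$B_i=\bar X_i+c(t)\,P_i\,\frac{\sqrt t}{m_i+1}.\tag{15}$$

We assume that the prior $(P_1,\dots,P_K)$ is the same at every node, with $p=\min_iP_i>0$. We allow $c\le c(t)=O(\ln(t+1))$ for a constant $c>0$, which covers both a constant $c_{\text{puct}}$ and the logarithmic schedule of MuZero. It suffices to check (3) and (5) with $g(t)=\sqrt t$.

For (3), take $j$ and $s$ as before. The bonus of $j$ at time $s$ is $O(\ln t/\sqrt t)$, so again every bonus is at most 2 at that time when $t$ is large. This gives $m_i(t)+1\ge cp\sqrt s/2$ with $s\ge(t-1)/K$, and (3) follows.

For (5), the point is that the range $R$ shrinks as the means concentrate. On $H_n$ and for $t_0\le t\le n$, (3) gives $|X_i|\le\ell\,a^{-1/2}t^{-1/4}$ for every child. Hence

$$R\le2\ell\,a^{-1/2}\,t^{-1/4}+2b/t .$$

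For $t<t_0$ we have $R\le2b$. Thus $R\,c(t)\sqrt t=O(\ell^2n^{1/4})$ for all $t\le n$. If $i$ is selected and $j$ is a visited sibling, then $B_i\ge B_j$ gives, for large $n$,

$$X_j-X_i\le\frac{R\,c(t)\sqrt t}{m_i+1}\le\frac{\ell^3n^{1/4}}{m_i},$$

which is (5). Section 3 now applies. For every $K$, every such prior and every law of the optimal actions, almost surely

$$\boxed{\,T=\exp_2\big(\exp_2(L\pm O(1))\big),\qquad L/D\to q>0,\,}\tag{16}$$

and $L\sim\mathrm{Binomial}(D,1-1/K)$ for a uniformly random goal.

For example, suppose that action 1 is always optimal and $P_1=0.99$. Following the most likely action reaches the goal in $D$ steps, while the search takes $\exp_2(\exp_2(\Omega(D)))$ trajectories.

**Remark 3.** For large $K$, designed rewards can add little to the top exponent. Since (3) holds for all rewards, we always have $M_h\le CM_{h-1}^2$ for a constant $C$, and so $T\le\exp_2(\exp_2(D+O(1)))$. With the 18 actions of Atari and a uniformly random goal, noise alone gives $17/18$ of this exponent.

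## 5 UCT lower bound

Let $K=2$ again. The normalised form of UCT [Kocsis and Szepesvári, 2006] is

$$B_i=\bar X_i+\sqrt{\frac{2\ln t}{m_i}},$$

with $B_i=\infty$ if $m_i=0$. Take $g(t)=\ln t$.

A bonus of at most 2 at time $s$ means $m_i\ge(\ln s)/2$, which gives (3). The bonus is at most $1/2$ when $t\le n$ and $m_i\ge8\ln n$, so the proof of (5) in Section 3 is unchanged. Therefore (13) holds, and it reads

$$\exp\big(Y_j^{1/30}\big)\le Y_{j+1}\le\exp(2Y_j/a).$$

For large $j$, this implies $Y_{j+1}^{1/60}\ge\exp(Y_j^{1/60})$ and $Y_{j+1}^2\le\exp(Y_j^2)$. Iterating both inequalities, we find that almost surely

$$\boxed{\,\operatorname{tower}(L-O(1))\le T\le\operatorname{tower}(L+O(1)),\qquad L/D\to q>0,\,}\tag{17}$$

where $\operatorname{tower}(j)$ is $\exp$ applied $\max(j,0)$ times to 1. For a uniformly random goal, the height is $D/2$ with Gaussian fluctuations of standard deviation $\sqrt D/2$.

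Our proof of (5) for the two UCT rules uses $K=2$. We leave larger $K$ open for these rules.

## 6 Upper bound without normalisation

Return to values in $[0,\sigma]$, with mean $\mu$. Replace $\bar X_i$ with $X_i$ in the three rules, where $X_i=0$ for an unvisited child. The proof of (3) still applies, so $T$ is finite.

Put $w_t=\sigma\sqrt{\ln(4KD^2t^2)}$. Apply Hoeffding's inequality to each of the $KD$ children of $v_1,\dots,v_D$, with failure probability $1/(2KD^2m^2)$ at count $m$. With probability at least $1-1/D$, all these children satisfy, at all times $t$,

$$|X_i-\mu|\le\frac{w_t}{\sqrt{m_i+1}}.\tag{18}$$

We work on this event. At $v_h$, let $i$ be the child $v_{h-1}$. Let $j$ be a sibling visited before the goal is reached, and let $t<M_h$ be the last time it is selected. At that time, $m_j+1$ is the final count of $j$, and $m_i+1\le M_{h-1}$.

For AlphaZero, put $x=(m_i+1)/P_i$ and $y=(m_j+1)/P_j$. If $y>x$, then $B_j\ge B_i$ and (18) give

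$$c\sqrt t\,\Big(\frac1x-\frac1y\Big)\le\frac{w_T}{\sqrt p}\Big(\frac1{\sqrt x}+\frac1{\sqrt y}\Big).$$

Divide by the last factor and use $t\ge m_j+1\ge py$. This gives $y\le(1+\rho)^2x$ with $\rho=w_T/(cp)$, which is also true if $y\le x$. Summing over the children, we get $M_h\le1+(1+\rho)^2M_{h-1}/P_i$.

Let $\pi$ be the product of the priors along the optimal path. Since every $P_i\le1-p$, unrolling the recurrence gives

$$T\le\frac{(1+\rho)^{2D}}{p\,\pi}.\tag{19}$$

As $\pi\ge p^D$, this implies $\ln T=O(D\ln\ln(DT))$, and hence $\ln T=O(D\ln D)$ for every $\sigma<1$. If $\sigma\le1/D^2$, it follows that $\rho=o(1/D)$, and therefore

$$T=O(1/\pi).$$

This is $O(K^D)$ for a uniform prior, and $O(1.011^D)$ in the example of Section 4.

For the two UCT rules, the bonus is $\beta_t/\sqrt{m_i}$ with $\beta_t^2\ge\ln t$. Take $\sigma\le1/D^2$ and put $\rho=\sup_{t\ge2}w_t/\beta_t$, which is $O(\sigma\sqrt{\ln D})=o(1/D)$. If $m_j\ge1$, then $m_i\ge1$ as well, and $B_j\ge B_i$ gives

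$$\frac{1+\rho}{\sqrt{m_j}}\ge\frac{1-\rho}{\sqrt{m_i}}.$$

So in all cases $m_j+1\le(1+o(1/D))\,M_{h-1}$. Thus $M_h\le1+2(1+o(1/D))\,M_{h-1}$, and $T=O(2^D)$.

**Remark 4.** Dividing the means by $R$ is the same as multiplying $c$ by $R$, and the proof of (19) needs only a lower bound on this product. A floor $R\ge\epsilon$ gives up scale invariance and restores (19) with $c\epsilon$ in place of $c$. Our lower bounds concern the exact rule (1).

The tree-wide range of MuZero never decreases. While it is zero, selection depends on the bonus alone, so $y\le x$ above. Its first positive value exceeds $\sigma/D$ with probability tending to 1, and then (19) again gives $\ln T=O(D\ln D)$. The double exponential thus comes from normalising each node separately.

In summary, take a binary tree with noise at most $1/D^2$, a uniform prior and a uniformly random goal. The three original rules reach the goal in $O(2^D)$ trajectories, like breadth-first search. After the normalisation (1), Polynomial UCT and AlphaZero need $\exp_2(\exp_2((1/2+o(1))D))$ trajectories, and UCT needs a tower of height $(1/2+o(1))D$.
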